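\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}

\begin{document}
\begin{frontmatter}

\title{Limits of Scheduled Harvesting in a Stochastic Logistic Model Driven by One-Sided L\'evy Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deng and Zhang found the best constant harvesting effort, and its yield $Y^*$, for a logistic population driven by white noise and one-sided tempered stable jumps. We ask how far $Y^*$ can be raised by a schedule, that is, a nonrandom time-dependent effort. Assuming that the unharvested population persists, we prove that it cannot be raised at all if $\sqrt{1+\beta}+\sqrt{\lambda/\sigma}\ge\sqrt2$, where $\beta$ is the stability index, $\lambda$ the tempering parameter and $\sigma$ the jump intensity. This includes every $\beta\ge1$. The same conclusion holds for any positive square-integrable L\'evy jumps if the growth rate exceeds an explicit noise constant. For such jumps, with no further condition, no schedule yields more than $(4/e)Y^*$. For noise that only has stationary increments and sublinear growth, a schedule with sustainable mean effort, applied to a stationary population, gains at most a factor $2$. An example with periodic restocking shows that this factor is sharp.
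\end{abstract}

\end{frontmatter}

\section{Introduction}

Harvesting effort is often regulated by a calendar. Closed seasons, moratoria and short periods of intensive fishing are fixed in advance and need no measurement of the stock. For the deterministic logistic model with constant coefficients, no calendar improves on the best constant effort in the long run \cite{Clark}. In a random environment this is less clear. A closure changes the whole distribution of the population size, and the manager might profit by reopening when that distribution is favourable.

Earlier work treats two other classes of policies. The best constant effort under white noise goes back to Beddington and May \cite{BM}. Deng and Zhang \cite{DZ} recently determined it in the presence of positive jumps, which represent restocking and have the L\'evy measure
\begin{equation}\label{ts}
\nu(\mathrm{d}z)=e^{-\lambda z}z^{-1-\beta}\dd z,\qquad z>0,\quad \beta\in(0,2),\quad\lambda>0 .
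\end{equation}
For diffusion models in which the stock is observed continuously, threshold policies are optimal \cite{HNUW,AH,EMS}. Brites and Braumann \cite{BB} compare constant and stock-dependent efforts. Calendars lie between these two classes, and we know of no earlier result that determines their best yield in the presence of jumps.

We therefore study the model of \cite{DZ} with a time-dependent effort:
\begin{equation}\label{model}
\mathrm{d}x(t)=x(t)[a-h(t)-bx(t)]\dd t+\tau x(t)\dd B(t)+\sigma x(t-)\dd L(t),
\end{equation}
\[
\mathrm{d}L(t)=\int_0^\infty z\,\widetilde N(\mathrm{d}t,\mathrm{d}z)+\int_1^\infty z\,\nu(\mathrm{d}z)\dd t .
\]
Here $a,b,\sigma>0$, $\tau\ge0$, $B$ is a Brownian motion, and $\widetilde N$ is an independent compensated Poisson measure with intensity $\nu(\mathrm{d}z)\dd t$. We allow any measure $\nu$ on $(0,\infty)$ with $\int z^2\nu(\mathrm{d}z)<\infty$. Put
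\begin{gather*}
m=a+\sigma\int_1^\infty z\,\nu(\mathrm{d}z),\qquad
A=m-\frac{\tau^2}{2}-\int_0^\infty[\sigma z-\ln(1+\sigma z)]\,\nu(\mathrm{d}z),\\
\kappa=\frac{\tau^2}{2}+\int_0^\infty\Big[\ln(1+\sigma z)-\frac{\sigma z}{1+\sigma z}\Big]\nu(\mathrm{d}z).
\end{gather*}
We assume throughout that $A>0$, so that the unharvested population persists.

A \emph{schedule} is a nonrandom, locally integrable function $h\ge0$. It need not be bounded or periodic. Its expected catch and its yield are
\[
C(T)=\int_0^Th(t)\,\E x(t)\dd t,\qquad Y(h)=\limsup_{T\to\infty}\frac{C(T)}{T}.
\]
For \eqref{ts}, Theorem 4.1 of \cite{DZ} gives the best constant effort $A/2$ and the yield
\[
Y^*=\frac{A^2}{4b}.
\]
The usual biomass balance bounds the yield of a schedule only by $m^2/(4b)$; see \cite[Section 4]{HNUW} for diffusions. This exceeds $Y^*$ by the factor $(m/A)^2$, which can be arbitrarily large. We address three questions.

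\begin{enumerate}
\item \emph{Can a schedule beat $Y^*$?} We prove that it cannot under either of the following conditions:
\begin{itemize}
\item[(C1)] $A\ge2\kappa$;
\item[(C2)] $\nu(\mathrm{d}z)=f(z)\dd z$, where $(1+\sigma z)^2f(z)$ is nonincreasing.
\end{itemize}
Condition (C1) places no restriction on the shape of $\nu$, and (C2) places none on the size of $A$ relative to the noise. The measure \eqref{ts} satisfies (C2) whenever
\begin{equation}\label{range}
\sqrt{1+\beta}+\sqrt{\lambda/\sigma}\ge\sqrt2 .
\end{equation}
\item \emph{What remains true without these conditions?} Every schedule in \eqref{model} satisfies $Y(h)\le(4/e)Y^*$. We do not know whether $4/e$ can always be replaced by $1$.
\item \emph{Does the random timing of the restocking matter?} It does. Consider noise with stationary increments and sublinear growth, a stationary initial population, and schedules with mean effort below $A$. The supremum of $Y(h)/Y^*$ over this class is exactly $2$.
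\end{enumerate}

The main tool is a Lyapunov functional of the law of the population. It decreases under constant effort, and a harvesting pulse changes it by an amount that depends on the law only through its mean. It is a storage function in the sense of Willems \cite{Wil}. Comparing a driven Markov process with a stationary one in this way is also the idea behind the Hatano--Sasa inequality \cite{HS}. Relative entropy itself responds to pulses in the required way when the stationary law is a gamma law, as it is without jumps. For jumps we construct new functionals. One of them uses the moment formulas of Bertoin and Yor \cite{BY} and intertwinings of the kind studied in \cite{CPY,PS}.

Section 2 gives the basic estimates for the catch. Section 3 constructs the functional (Theorem 3.1). Section 4 proves the optimality of constant effort (Theorem 4.1) and the general bound (Theorem 4.2). Section 5 treats examples, including the sharp factor $2$ (Theorem 5.1), and Section 6 discusses the results.

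\section{Catch Balance and Persistence}

The process $bx$ solves \eqref{model} with $b=1$. We therefore take $b=1$ in Sections 2 and 3 and in all lemmas and proofs. An initial value $x(0)>0$ is \emph{admissible} if it is independent of the noise on $[0,\infty)$ and $\E[x(0)+|\ln x(0)|]<\infty$. The letter $K$ denotes constants that may depend on the model and the initial value, but not on $h$ or $T$. Write
\begin{gather*}
H(t)=\int_0^th(s)\dd s,\qquad R(t)=At-H(t),\\
M(t)=\tau B(t)+\int_0^t\!\!\int_0^\infty\ln(1+\sigma z)\,\widetilde N(\mathrm{d}s,\mathrm{d}z).
\end{gather*}
Then $M$ is a square-integrable martingale and $\E e^{2M(t)}<\infty$. By It\^o's formula, \eqref{model} has the familiar solution
\begin{equation}\label{sol}
x(t)=\frac{x(0)e^{R(t)+M(t)}}{1+x(0)\int_0^te^{R(s)+M(s)}\dd s},
\end{equation}
so that
\begin{equation}\label{log}
\int_0^Tx(t)\dd t=\ln\Big(1+x(0)\int_0^Te^{R+M}\dd t\Big)=R(T)+M(T)+\ln\frac{x(0)}{x(T)} .
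\end{equation}
Since $x(t)\le x(0)e^{At+M(t)}$, the compensated stochastic integrals in \eqref{model} are martingales given $x(0)$. Hence
\begin{equation}\label{bal}
C(T)=\E x(0)-\E x(T)+\int_0^T\E[mx(t)-x(t)^2]\dd t .
\end{equation}
In particular $\E x(t)$ is continuous. Jensen's inequality gives $(\E x)'\le\E x\,(m-\E x)$ almost everywhere, and so $\E x(t)\le\max\{\E x(0),m\}$.

\begin{lemma}\label{init}
The catches from two admissible initial values satisfy $|C(T)-\widetilde C(T)|\le K$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma 2.1}]
By comparing both with their maximum, we may assume $x(0)\ge\widetilde x(0)$. Then $x\ge\widetilde x$ by \eqref{sol}, and $\int_0^T(x-\widetilde x)\dd t\le\ln(x(0)/\widetilde x(0))$ by \eqref{log}. Now \eqref{bal} gives
\[
0\le C(T)-\widetilde C(T)\le\E x(0)+m\,\E\ln\frac{x(0)}{\widetilde x(0)}.\qedhere
\]
\end{proof}

The next lemma will let us handle schedules that deplete the stock. Put
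\[
\Theta(T)=\int_0^T\E x(t)\dd t-R(T).
\]

\begin{lemma}\label{end}
Let $x(0)$ be admissible.
\begin{itemize}
\item[(i)] $\Theta(t)\ge-K$ for $t\ge0$, and $\int_0^T\E x(t)\dd t\le\max_{[0,T]}R+K\sqrt T$ for $T\ge1$.
\item[(ii)] Suppose $C(t)\le c_1t+c_2\Theta(t)$ for all $t$ and $h$, where $c_1,c_2\ge0$. Then, for every admissible initial value, $C(T)\le c_1T+K\sqrt T$ for all $T\ge1$ and all $h$.
\end{itemize}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma 2.2}]
(i) By \eqref{log}, $\Theta(t)=\E\ln x(0)-\E\ln x(t)$. This is bounded below because $\E x(t)$ is bounded. Also
\[
\int_0^Tx(t)\dd t\le\max_{[0,T]}R+\sup_{[0,T]}M+\ln(1+x(0)T).
\]
Take expectations and use the inequalities of Doob and Jensen.

(ii) Let $T'$ maximize $R$ on $[0,T]$. By (i), both $\Theta(T')$ and
\[
\int_{T'}^T\E x(t)\dd t=\int_0^T\E x(t)\dd t-R(T')-\Theta(T')
\]
are at most $K\sqrt T$. Thus $C(T')\le c_1T+K\sqrt T$. By \eqref{bal},
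\[
C(T)-C(T')\le\E x(T')+m\int_{T'}^T\E x(t)\dd t\le K\sqrt T.
\]
Lemma \ref{init} transfers the bound to other initial values.
\end{proof}

Now fix a constant effort $k\in[0,A)$, and set
\[
\Phi=A-k,\qquad \xi(t)=\Phi t+M(t),\qquad I(t)=\int_0^te^{\xi(s)}\dd s .
\]
The reciprocal $y(t)=1/x(t)$, started at $y$, is
\begin{equation}\label{y}
y(t)=e^{-\xi(t)}(y+I(t)).
\end{equation}
Let $P_t$ be its semigroup. Let $\Pi$ be the image of $\nu$ under $z\mapsto\ln(1+\sigma z)$. For $\operatorname{Re}q\ge-1$ we have $\E e^{-q\xi(t)}=e^{t\Psi(q)}$, where
\[
\Psi(q)=-\Phi q+\frac{\tau^2}{2}q^2+\int_0^\infty(e^{-qv}-1+qv)\,\Pi(\mathrm{d}v),\qquad \Psi(1)=\kappa-\Phi .
\]
We write $\rho[F]=\int F\dd\rho$. Let $\mathscr P$ be the set of laws $\rho$ on $(0,\infty)$ with $\rho[1/y+|\ln y|]<\infty$. It is preserved by $P_t$. The following fact is standard; compare \cite{BY,DZ}.

\begin{lemma}\label{stat}
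The law $\pi$ of $\int_0^\infty e^{-\xi(s)}\dd s$ is invariant for $P_t$, belongs to $\mathscr P$, and satisfies $\pi[1/y]=\Phi$. The constant effort $k$ has yield $k(A-k)$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma 2.3}]
Extend $\xi$ to a two-sided L\'evy process. Then $y^*(t)=\int_{-\infty}^te^{\xi(s)-\xi(t)}\dd s$ is a stationary solution of \eqref{y} with law $\pi$. Jensen's inequality gives $\ln y^*(0)\ge\int_{-1}^0\xi(s)\dd s$. For small $q\in(0,1)$ we have $\Psi(q)<0$, and subadditivity gives
\[
\pi[y^q]\le\E\Big(\int_0^1e^{-\xi(s)}\dd s\Big)^q\sum_{n\ge0}e^{n\Psi(q)}<\infty .
\]
Thus $\pi[|\ln y|]<\infty$. Taking expectations in \eqref{log} gives $\pi[1/y]=\Phi$. The last assertion follows from Lemma \ref{init}.
\end{proof}

\section{Stability in Distribution}

We keep the constant effort $k$. If $y$ has law $\rho$, let $\rho^s$ be the law of $e^sy$. For $s>0$ this is the effect of a pulse that leaves the fraction $e^{-s}$ of the stock. For a function $F$ on $(0,\infty)$, put $F_s(w)=F(e^sw)$, and let $\|F\|$ be its supremum norm.

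\begin{lemma}\label{abs}
Let $\mathcal C$ be either the bounded continuous or the bounded Borel functions on $(0,\infty)$. Let $\Gamma,\sU,\sV$ map $\mathcal C$ linearly into continuous functions, with $\sV$ positive and
\[
|\Gamma F(y)|\le\|F\|\,|\ln y|,\qquad|\sU F(y)|+|\sV F(y)|\le K\|F\|(1+1/y).
\]
Put $\Delta=\sV-\sU$, and let $Q_t$ be sub-Markov kernels preserving $\mathcal C$. Assume that, for all $t\ge0$ and $F\in\mathcal C$,
\begin{itemize}
\item[(a)] $P_t\Gamma F-\Gamma F=\int_0^tP_u\Delta F\dd u$;
\item[(b)] $P_t\Gamma F-\Gamma Q_tF$ is a constant function;
\item[(c)] if $F\ge0$, then $P_t\sV F\ge\sV Q_tF$ or $P_t\sU F\ge\sU Q_tF$.
\end{itemize}
Then $\pi[\Delta F]=0$ for all $F\in\mathcal C$. Moreover,
\begin{equation}\label{E}
\mathcal E(\rho)=\sup_{F\in\mathcal C}\rho\big[\sU F-\sV(e^F-1)\big]\in[0,\infty],\qquad\rho\in\mathscr P,
\end{equation}
satisfies $\mathcal E(\pi)=0$ and $\mathcal E(\rho P_t)\le\mathcal E(\rho)$.
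\end{lemma}

\begin{proof}[\textbf{Proof of Lemma 3.1}]
Since $1/y(u)\le e^{\xi(u)}/y$, Doob's inequality and dominated convergence show that $u\mapsto P_u\Delta F(y)$ is continuous. Apply $(P_s-\mathrm{Id})/s$ to (b), use (a), and let $s\downarrow0$. This gives
\[
P_t\Delta F=\Delta Q_tF .
\]
In particular, the two inequalities in (c) are equivalent.

Let $\Upsilon(u)=e^u-1-u$, which is convex and nonnegative and vanishes at $0$. The function integrated in \eqref{E} is $-\Delta F-\sV\Upsilon(F)$. By (c) and Jensen's inequality,
\[
P_t\sV\Upsilon(F)\ge\sV Q_t\Upsilon(F)\ge\sV\Upsilon(Q_tF).
\]
Therefore
\[
\rho P_t[-\Delta F-\sV\Upsilon(F)]\le\rho[-\Delta Q_tF-\sV\Upsilon(Q_tF)]\le\mathcal E(\rho).
\]
Integrating (a) against $\pi$ gives $\pi[\Delta F]=0$, and so $\mathcal E(\pi)\le0$. The choice $F=0$ shows that $\mathcal E\ge0$.
\end{proof}

We shall use the following known facts. The moment statements are Theorem 3 and formulas (11) and (21) of \cite{BY}. Absolute continuity is proved in \cite{BLM}.

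\begin{lemma}[Bertoin and Yor; Bertoin, Lindner and Maller]\label{known}
Let $\zeta\not\equiv0$ be a L\'evy process without positive jumps, with $\E e^{q\zeta(t)}=e^{t\psi(q)}$ and $\psi'(0+)\ge0$. For $w>0$ let $X^w(u)=we^{\zeta(T_u)}$, where $T_u$ is the finite stopping time at which $w\int_0^te^{\zeta(s)}\dd s$ reaches $u$. Then, for integers $n\ge0$,
\begin{equation}\label{mom}
\E X^w(u)^n=\sum_{l=0}^n\psi(n)\psi(n-1)\cdots\psi(n-l+1)\,w^{n-l}\frac{u^l}{l!}.
\end{equation}
If $\psi'(0+)>0$, then $J=(\int_0^\infty e^{-\zeta(s)}\dd s)^{-1}$ has an exponential moment, and
\begin{equation}\label{rec}
\E J=\psi'(0+),\qquad\E J^{q+1}=\frac{\psi(q)}{q}\,\E J^q\quad(q>0).
\end{equation}
If in addition $\zeta$ is not deterministic, then $J$ has a density.
\end{lemma}

By analyticity and continuity, \eqref{rec} extends to $\operatorname{Re}q\ge0$, $q\ne0$.

\begin{lemma}\label{aux}
Assume (C2) and $\Psi(1)>0$. Let $\gamma\in(0,1)$ be the positive zero of $\Psi$, and put $\eta=\Phi/\gamma$. There is a random variable $J>0$ with a density such that $\E J=\eta$ and
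\begin{equation}\label{J}
\frac{q-\gamma}{q+1}\,\E J^{q+1}=\frac{\Psi(q)}{q}\,\E J^q\qquad(\operatorname{Re}q\ge0,\ q\ne0).
\end{equation}
Let $Z$ have density $P(J>w)/\eta$, and put $\Lambda F(y)=\E F(yZ)$. There are Markov kernels $S^0_u$ and sub-Markov kernels $S_u$ such that, for Borel $F\ge0$, $y>0$ and $u\ge0$,
\begin{align}
\Lambda S^0_uF(y)&=\Lambda F(y+u),\label{i1}\\
y^{-1}\E(S_uF)(yJ)&=(y+u)^{-1}\E F((y+u)J),\label{i2}\\
\Lambda S_uF(y)&\le\Lambda F(y+u).\label{i3}
\end{align}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma 3.3}]
Condition (C2) says that $\Pi$ has a density $p$ with $e^vp(v)$ nonincreasing. Define
\[
\ell(v)=\int_0^\infty e^{-\gamma r}p(v+r)\dd r,\qquad
\phi(q)=\frac{\tau^2}{2}q+\int_0^\infty(1-e^{-qv})\ell(v)\dd v .
\]
Then $(1+\gamma)\ell\le p$. Direct integration gives
\[
(q-\gamma)\int_0^r(1-e^{-qv})e^{-\gamma(r-v)}\dd v=(e^{-qr}-1+qr)-\frac q\gamma(e^{-\gamma r}-1+\gamma r).
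\]
Integrating against $p(r)\dd r$ and using $\Psi(\gamma)=0$, we obtain
\[
\Psi(q)=(q-\gamma)\phi(q)\quad(\operatorname{Re}q\ge-1),\qquad\phi'(0)=\eta .
\]
For $i=0,1$, put $\psi_i(q)=(q+i)\phi(q)=\Psi(q)+(i+\gamma)\phi(q)$. Explicitly,
\[
\psi_i(q)=i\eta q+\frac{\tau^2}{2}q^2+\int_0^\infty(e^{-qv}-1+qv)\,[p(v)-(i+\gamma)\ell(v)]\dd v .
\]
The bracket is nonnegative. Hence $\psi_i$ is the exponent of a process $\zeta_i$ as in Lemma \ref{known}. Let $X_i^w$ be the associated processes, and let $J$ be associated with $\zeta_1$. Since $\psi_1(-1)=\psi_1(0)=0<\psi_1(1)$, the process $\zeta_1$ is not deterministic, so $J$ has a density. Formula \eqref{rec} gives $\E J=\eta$ and \eqref{J}. For $n\ge1$ it also gives
\begin{equation}\label{Z}
\E Z^{n-1}=\frac{\E J^n}{n\eta},\qquad\E Z^n=\phi(n)\,\E Z^{n-1}.
\end{equation}

Define
\[
S_u^0F(w)=\E F(X_0^w(u)),\qquad S_uF(w)=\E\Big[\frac{w}{X_1^w(u)}F(X_1^w(u))\Big].
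\]
As $\psi_1(-1)=0$, the process $e^{-\zeta_1}$ is a positive martingale. Optional stopping at $T_u$ gives $S_u1\le1$.

By \eqref{mom}, \eqref{rec}, \eqref{Z} and the binomial theorem, both sides of \eqref{i1} equal $(y+u)^n\E Z^n$ for $F(w)=w^n$. Likewise both sides of \eqref{i2} equal $(y+u)^n\E J^{n+1}$ for $F(w)=w^{n+1}$, $n\ge0$. A finite positive measure with an exponential moment is determined by its moments. This proves \eqref{i1}, and it proves \eqref{i2} after both measures are multiplied by $w$.

For \eqref{i3}, introduce the positive kernel
\[
\Xi F(y)=\frac1{\eta y}\Big\{\frac{\tau^2}{2}\E F(yJ)+\int_0^\infty\E F(ye^{-v}J)\,(e^v-1)\ell(v)\dd v\Big\}.
\]
On polynomials without constant term, \eqref{mom} says that $S_u=e^{u\mathcal A}$, where $\mathcal Aw^n=n\phi(n-1)w^{n-1}$. For $F(w)=w^n$, $n\ge1$, \eqref{Z} gives
\[
(\Lambda F)'(y)-\Lambda\mathcal AF(y)=\frac{\E J^n}{\eta}[\phi(n)-\phi(n-1)]\,y^{n-1}=\Xi F(y).
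\]
Integrating the derivative of $r\mapsto\Lambda S_{u-r}F(y+r)$, we find
\[
\Lambda F(y+u)=\Lambda S_uF(y)+\int_0^u\Xi S_{u-r}F(y+r)\dd r
\]
for these $F$. Both sides integrate $F$ against positive measures. The same moment argument extends the identity to all Borel $F\ge0$, and \eqref{i3} follows.
\end{proof}

\begin{theorem}\label{store}
Assume $\Phi\ge\kappa$ or (C2). There is a functional $\mathcal D:\mathscr P\to[0,\infty]$ such that $\mathcal D(\pi)=0$, $\mathcal D(\rho P_t)\le\mathcal D(\rho)$ for $t\ge0$, and
\begin{equation}\label{kick}
\mathcal D(\rho^s)=\mathcal D(\rho)+(e^{-s}-1)\rho[1/y]+\Phi s\qquad(s\in\mathbb R).
\end{equation}
\end{theorem}

Without noise, $\mathcal D(\delta_{1/x})$ is Volterra's classical Lyapunov function $x-\Phi-\Phi\ln(x/\Phi)$.

\begin{proof}[\textbf{Proof of Theorem 3.1}]
\emph{Case 1: $\Phi\ge\kappa$, that is, $\Psi(1)\le0$.} Let $\mathcal C$ be the bounded continuous functions, and define
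\begin{gather*}
\sV F(y)=\int_y^\infty\frac{F(w)}{w^2}\dd w,\qquad\Gamma F(y)=\int_1^y\sV F(w)\dd w,\\
Q_tF(y)=\E\Big[\Big(\frac{y}{y+I(t)}\Big)^2F(y(t))\Big].
\end{gather*}
The function $G(u)=\Gamma F(e^u)$ has continuous first and second derivatives, bounded by $2\|F\|$. Put
\[
\sU F(e^u)=\Phi G'(u)-\frac{\tau^2}{2}G''(u)-\int_0^\infty[G(u-v)-G(u)+vG'(u)]\,\Pi(\mathrm{d}v).
\]
The bounds in Lemma \ref{abs} hold. Since $\mathrm{d}\ln y(t)=\mathrm{d}t/y(t)-\mathrm{d}\xi(t)$, It\^o's formula gives (a).

Differentiating under the expectation with the help of \eqref{y}, we get
\[
(P_t\Gamma F)'(y)=\E[e^{-\xi(t)}\sV F(y(t))],\qquad-y^2(P_t\Gamma F)''(y)=Q_tF(y).
\]
The first expression is bounded in modulus by $\|F\|/y$, so it vanishes at infinity. Hence
\begin{equation}\label{VQ}
\sV Q_tF(y)=(P_t\Gamma F)'(y)=\E[e^{-\xi(t)}\sV F(y(t))],
\end{equation}
which gives (b).

To prove (c), mark each jump $v$ of $\xi$ independently with probability $1-e^{-v}$. The marked jumps are locally summable because $\int v(1-e^{-v})\Pi(\mathrm{d}v)<\infty$. Subtract them and $\tau^2t$ from $\xi(t)$, and call the result $\widetilde\xi(t)$. Its exponent is
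\[
\Psi(q)+\tau^2q+\int_0^\infty(1-e^{-qv})(1-e^{-v})\,\Pi(\mathrm{d}v)=\Psi(q+1)-\Psi(1).
\]
So on $[0,t]$ it has the law of $\xi$ under the measure $e^{-\xi(t)-t\Psi(1)}P$. Let $\widetilde y$ be given by \eqref{y} with $\widetilde\xi$ in place of $\xi$. As $\xi-\widetilde\xi$ is nondecreasing, $\widetilde y(t)\ge y(t)$. For $F\ge0$ the function $\sV F$ is nonnegative and nonincreasing. By \eqref{VQ},
\[
\sV Q_tF(y)=e^{t\Psi(1)}\,\E\,\sV F(\widetilde y(t))\le P_t\sV F(y).
\]

Lemma \ref{abs} now applies, and we take $\mathcal D=\mathcal E$. Observe that
\[
\sU F(e^sy)=\sU F_s(y),\quad\sV F(e^sy)=e^{-s}\sV F_s(y),\quad\sU1=\Phi,\quad\sV1=1/y .
\]
With $\widehat F=F_s-s$, it follows that
\[
\rho^s[\sU F-\sV(e^F-1)]=\rho[\sU\widehat F-\sV(e^{\widehat F}-1)]+(e^{-s}-1)\rho[1/y]+\Phi s .
\]
The map $F\mapsto\widehat F$ is a bijection of $\mathcal C$, so \eqref{kick} holds.

\medskip
\emph{Case 2: (C2) holds and $\Psi(1)>0$.} Use the objects of Lemma \ref{aux}, with $J$ and $Z$ independent of $\xi$. Let $\mathcal C$ be the bounded Borel functions, and define
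\begin{gather*}
\sU=(1+\gamma)\eta\Lambda,\qquad\sV F(y)=\frac1y\E[(1+yJ)F(yJ)],\\
\Gamma F(y)=\int_1^y\E F(wJ)\frac{\mathrm{d}w}{w},\qquad Q_tF(w)=\E\big[S_{I(t)}F_{-\xi(t)}(w)\big].
\end{gather*}
The functions $\sU F$ and $\sV F$ are continuous because $J$ and $Z$ have densities. The bounds in Lemma \ref{abs} are clear.

For fixed $y$ and $t$, each side of (a) integrates $F$ against a finite signed measure. By Fourier uniqueness in the variable $\ln w$, it suffices to check (a) for $F(w)=w^q$ with $q\ne0$ purely imaginary. Since $\eta\E Z^q=\E J^{q+1}/(q+1)$, \eqref{J} gives
\[
\Gamma F(y)=\frac{\E J^q}{q}(y^q-1),\qquad\Delta F(y)=\frac{\E J^q}{q}\big[qy^{q-1}+\Psi(q)y^q\big].
\]
Thus (a) is It\^o's formula for $y(t)^q$. Next, condition on $\xi$ and use \eqref{i2} and \eqref{i3} with $u=I(t)$. This gives
\[
(P_t\Gamma F)'(y)=\E\frac{F(y(t)J)}{y+I(t)}=(\Gamma Q_tF)'(y),
\]
and $\Lambda Q_tF\le P_t\Lambda F$ for $F\ge0$. These are (b) and (c), so Lemma \ref{abs} applies.

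We next identify $\pi\Lambda$. Its density is the nonincreasing function
\[
g(w)=\eta^{-1}\int y^{-1}P(yJ>w)\,\pi(\mathrm{d}y).
\]
The identity $\pi[\sV F]=\pi[\sU F]$ reads $-(1+w)\dd g(w)=(1+\gamma)g(w)\dd w$. Therefore
\[
g(w)=\gamma(1+w)^{-1-\gamma}.
\]
(Related factorizations of Pareto laws appear in \cite{ABCPSV}.)

Let $\mathcal H(\rho)$ be the relative entropy of $\rho\Lambda$ with respect to $\pi\Lambda$, and put
\[
\mathcal D=\mathcal E+\eta\mathcal H .
\]
Define the Markov kernel $Q^0_t$ like $Q_t$, with $S^0$ in place of $S$. By \eqref{i1}, $P_t\Lambda=\Lambda Q_t^0$. Relative entropy does not increase under a Markov kernel, so $\mathcal H(\rho P_t)\le\mathcal H(\rho)$. Also $\mathcal H(\pi)=0$.

It remains to prove \eqref{kick}. Let $\omega(w)=\ln\frac{1+e^sw}{1+w}$, a bounded function. The formula for $g$ gives
\begin{equation}\label{Hs}
\mathcal H(\rho^s)=\mathcal H(\rho)-s+(1+\gamma)\rho[\Lambda\omega].
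\end{equation}
Moreover,
\begin{gather*}
\sU F(e^sy)=\sU F_s(y),\qquad\sV F(e^sy)=\sV(e^{\omega-s}F_s)(y),\\
\sV(e^{\omega-s}-1)(y)=(e^{-s}-1)/y .
\end{gather*}
The substitution $\widehat F=F_s+\omega-s$ in \eqref{E} therefore gives
\begin{equation}\label{Es}
\mathcal E(\rho^s)=\mathcal E(\rho)+(e^{-s}-1)\rho[1/y]-(1+\gamma)\eta\big(\rho[\Lambda\omega]-s\big).
\end{equation}
Add $\eta$ times \eqref{Hs} to \eqref{Es}. The terms containing $\omega$ cancel, and $\gamma\eta=\Phi$ gives \eqref{kick}.
\end{proof}

\section{Optimal Harvesting}

We say that a schedule has \emph{mean effort} $k$ if $H(T)/T\to k$.

\begin{theorem}\label{main}
Consider model \eqref{model} with $A>0$ and an admissible initial value.
\begin{itemize}
\item[(i)] If (C1) or (C2) holds, then for every schedule and every $T\ge1$,
\[
C(T)\le\frac{A^2}{4b}\,T+K\sqrt T .
\]
Hence $\max_hY(h)=Y^*$, and the constant effort $A/2$ attains the maximum.
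\item[(ii)] Let $0<k<A$, and assume $k\le A-\kappa$ or (C2). Then every schedule with mean effort $k$ satisfies $Y(h)\le k(A-k)/b$.
\end{itemize}
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem 4.1}]
Let $k$ be as in (ii). By Lemma \ref{init} we may assume that $1/x(0)$ has the stationary law $\pi$ for the effort $k$. We claim that every schedule satisfies
\begin{equation}\label{pass}
\int_0^T(h(t)-k)\,(\E x(t)-\Phi)\dd t\le0\qquad(T>0).
\end{equation}

Put $t_i=iT/n$ and $s_i=\int_{t_{i-1}}^{t_i}(h(t)-k)\dd t$ for $1\le i\le n$. Let $x_n$ be given by \eqref{sol} with $H$ replaced by $H_n(t)=kt+\sum_{0<t_i\le t}s_i$. This process evolves under the effort $k$, except that it is multiplied by $e^{-s_i}$ at time $t_i$. Follow the value of $\mathcal D$ along the laws of $1/x_n(t)$. By Theorem \ref{store} it starts at zero, stays nonnegative, and does not increase between the times $t_i$. Hence \eqref{kick} gives
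\begin{equation}\label{sum}
0\le\sum_{i=1}^n\big[(e^{-s_i}-1)\,\E x_n(t_i-)+\Phi s_i\big].
\end{equation}
By \eqref{sol}, $|\ln(x_n/x)|\le2\sup_{[0,T]}|H_n-H|\to0$ on $[0,T]$. Also $\sum_i|s_i|$ is bounded, $\max_i|s_i|\to0$, and $\E x(t)$ is continuous. Letting $n\to\infty$ in \eqref{sum} proves \eqref{pass}.

We can write \eqref{pass} as
\[
C(T)\le k\int_0^T\E x(t)\dd t+\Phi\,(H(T)-kT).
\]
If the mean effort is $k$, then $\max_{[0,T]}R=\Phi T+o(T)$, and Lemma \ref{end}(i) gives (ii).

Under (C1) or (C2) we may take $k=\Phi=A/2$. The inequality becomes
\[
C(T)\le\frac{A^2}{4}T+\frac A2\Theta(T).
\]
Lemmas \ref{end}(ii) and \ref{stat} now give (i).
\end{proof}

For the general bound we compare with the unharvested population. The first step does not need independent increments. Consider the following assumption, which the two-sided extension of our L\'evy noise satisfies.
\begin{itemize}
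\item[(S)] $M$ is a c\`adl\`ag process on $\mathbb R$ with stationary increments, $M(0)=0$, and $M(t)/t\to0$ a.s.\ as $|t|\to\infty$.
\end{itemize}
From now on $\xi(t)=At+M(t)$, and $H(u)=0$ for $u\le0$. For $0\le s\le t$ put
\begin{gather*}
D(s,t)=\int_{-\infty}^te^{\xi(u)+H(s)-H(u\wedge s)}\dd u,\\
x(s,t)=\frac{e^{\xi(t)}}{D(s,t)},\qquad W(s,t)=\frac{D(s,s)}{D(s,t)} .
\end{gather*}
Then $x(0,\cdot)$ is the stationary unharvested population. The process $x(t)=x(t,t)$ is \eqref{sol} started from $x(0,0)$, and $x(s,t)$ is its size at time $t$ if harvesting stops at time $s$. Write
\[
\delta(s,t)=A-\E x(s,t),\qquad\delta(t)=\delta(t,t),\qquad\overline W(s,t)=\E W(s,t).
\]

\begin{lemma}\label{stop}
Assume (S). Then $\E x(0,t)=A$ and $0\le\delta(s,t)\le\delta(s)<A$. For every nondecreasing $\chi\in C^1[0,A)$ with $\chi(0)=0$,
\begin{equation}\label{chi}
\int_0^T\chi(\delta(t))\dd t=\int_0^Th(s)\int_s^T\chi'(\delta(s,t))\,\big(-\partial_t\overline W(s,t)\big)\dd t\dd s .
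\end{equation}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma 4.1}]
We have $\int_0^Tx(0,t)\dd t=\ln[D(0,T)/D(0,0)]\sim AT$ a.s. Birkhoff's theorem for nonnegative stationary processes gives $\E x(0,t)=A$. Since $0<x(s,t)\le x(0,t)$, we get $0\le\delta(s,t)<A$. Next,
\begin{equation}\label{back}
\frac1{x(s,t)}=\int_0^\infty e^{\xi(t-r)-\xi(t)}\,e^{H(s)-H((t-r)\wedge s)}\dd r .
\end{equation}
The law of the first factor, as a process in $r$, does not depend on $t$. The second factor is nonrandom and nonincreasing in $t$. Hence $\delta(s,t)\le\delta(s)$.

The function $D$ is locally absolutely continuous in each variable, with $\partial_sD=h(s)D(s,s)$ and $\partial_tD=e^{\xi(t)}$. So $\partial_sx=-h(s)xW$ and $\partial_tW=-xW$. By Tonelli's theorem,
\[
\partial_s\delta(s,t)=h(s)\,\E[x(s,t)W(s,t)]=-h(s)\,\partial_t\overline W(s,t).
\]
Since $\delta(0,t)=0$, integrating $\partial_s\chi(\delta(s,t))$ over $0\le s\le t\le T$ gives \eqref{chi}.
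\end{proof}

\begin{theorem}\label{univ}
Consider model \eqref{model} with $A>0$ and an admissible initial value. For every schedule and every $T\ge1$,
\[
C(T)\le\frac{A^2}{eb}\,T+K\sqrt T .
\]
In particular, $Y(h)\le(4/e)Y^*$.
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem 4.2}]
Start from $x(0,0)$, which is admissible by Lemma \ref{stat}. Since $D(s,t)-D(0,t)\le D(s,s)$,
\[
x(0,t)-x(s,t)\le x(0,t)\,W(s,t).
\]
By \eqref{back}, $x(0,t)$ is a nondecreasing function of the increments of $\xi$. In contrast, $W(s,t)$ is nonincreasing, because
\[
1/W(s,t)=1+x(s)\int_s^te^{\xi(u)-\xi(s)}\dd u .
\]
Harris's inequality states that a nondecreasing and a nonincreasing bounded function of independent variables have nonpositive covariance \cite{EPW}. Apply it with the integrals replaced by finite Riemann sums and with $x(0,t)$ truncated. Refine the sums, and then remove the truncation. We obtain
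\[
\delta(s,t)\le A\,\overline W(s,t).
\]

Take $\chi(d)=Ad+A(A-d)\ln(1-d/A)$. Its derivative $-A\ln(1-d/A)$ is nonnegative and increasing. Use $\delta(s,t)\le\min\{\delta(s),A\overline W(s,t)\}$ and substitute $u=\overline W(s,t)$. With $d=\delta(s)$, the inner integral in \eqref{chi} is then at most
\[
\int_0^1\chi'(\min\{d,Au\})\dd u=\frac{\chi(d)}{A}+\Big(1-\frac dA\Big)\chi'(d)=d .
\]
Thus $\int_0^T\chi(\delta(t))\dd t\le\int_0^Th(t)\delta(t)\dd t=AH(T)-C(T)$. With $\mu(t)=\E x(t)$, this gives
\[
C(T)\le A\Theta(T)+A\int_0^T\mu(t)\ln\frac{A}{\mu(t)}\dd t\le A\Theta(T)+\frac{A^2}{e}T .
\]
Lemma \ref{end}(ii) completes the proof.
\end{proof}

\section{Examples}

\subsection*{(1) Tempered Stable Jumps}

For \eqref{ts}, take the logarithmic derivative in (C2) and put $u=\sigma z$. The condition becomes
\[
\frac{2}{1+u}\le\frac{1+\beta}{u}+\frac\lambda\sigma\qquad\text{for all }u>0 .
\]
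By the Cauchy--Schwarz inequality,
\[
\min_{u>0}\,(1+u)\Big(\frac{1+\beta}{u}+\frac\lambda\sigma\Big)=\big(\sqrt{1+\beta}+\sqrt{\lambda/\sigma}\big)^2 .
\]
So (C2) is equivalent to \eqref{range}. It holds if $\beta\ge1$, and for every $\beta$ if $\lambda\ge0.172\,\sigma$.

The simulations in \cite{DZ} use the baseline $(\beta,\lambda,\sigma)=(0.7,1,0.005)$, and scan $0<\beta<2$, $0<\lambda<4$ at this $\sigma$. Theorem \ref{main} covers the baseline and every point of the scan with $\lambda\ge0.00086$ and $A>0$.

\subsection*{(2) Effort That Depends on the Stock}

The effort must be nonrandom in Theorems \ref{main} and \ref{univ}. Under the rule $h(t)=bx(t)$, the population solves \eqref{model} with zero effort and with $2b$ in place of $b$. By Lemma \ref{end}(i), the time average of $\E x$ tends to $A/(2b)$. By \eqref{bal}, that of $2b\E x^2$ tends to $mA/(2b)$. The yield is the time average of $b\E x^2$, namely $(m/A)Y^*$. The factor $m/A$ tends to infinity if $\tau$ is increased until $A\downarrow0$.

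\subsection*{(3) Restocking at Regular Intervals}

Independence of the increments cannot be dropped either.

\begin{theorem}\label{two}
Let $A>0$, let $M$ satisfy (S), and start the population from its stationary unharvested state.
\begin{itemize}
\item[(i)] For $0\le k<A$, the constant effort $k$ has yield $k(A-k)/b$. Every schedule with mean effort $k$ satisfies
\[
Y(h)\le\frac{k(A-k/2)}{b}<2Y^* .
\]
\item[(ii)] The constant $2$ is best possible. Suppose the stock has intrinsic growth rate $a$ and is multiplied by $e^v$ at unit intervals, with a uniformly distributed phase. There are periodic schedules $h_v$, with mean effort below $A=a+v$, such that $Y(h_v)/Y^*\to2$ as $v\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem 5.1}]
(i) By \eqref{log} and (S), $T^{-1}\int_0^Tx(t)\dd t\to A-k$ a.s. These averages are dominated by those of the integrable stationary process $x(0,\cdot)$, so they are uniformly integrable. Hence $T^{-1}\int_0^T\delta(t)\dd t\to k$. This gives the yield of constant effort.

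Now take $\chi(d)=d^2/2$ in \eqref{chi}, and use $\delta(s,t)\le\delta(s)$. We get
\[
AH(T)-C(T)\ge\frac12\int_0^T\delta(t)^2\dd t\ge\frac1{2T}\Big(\int_0^T\delta(t)\dd t\Big)^2 .
\]
Divide by $T$ and let $T\to\infty$.

(ii) Here $\xi(t)=at+v\lfloor t+U\rfloor$, with $U$ uniform on $[0,1)$, and (S) holds. Let $v>1$ and $\varepsilon=1/v$. Let $h_v$ have period $1+\varepsilon$, equal $v(v-1)$ on $[0,\varepsilon)$, and vanish on $[\varepsilon,1+\varepsilon)$. Each open season carries total effort $v-1$, so the mean effort is below $A$.

Fix a time $t=l(1+\varepsilon)+\theta\varepsilon$ in an open season, where $l\ge0$ is an integer and $0\le\theta<1$. The time $U'$ since the last restocking is uniform on $[0,1)$. For an integer $i\ge1$, season $l-i$ has ended by time $t-i$. Hence
\[
H(t)-H(t-i)\le(v-1)(\theta+i-1).
\]
Consider the logarithm of the integrand in \eqref{back} with $s=t$, and note that $h_v\le v^2$. For $r<U'$ it is at most $v^2U'$. For $U'+i-1<r<U'+i$ it is at most
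\[
v^2U'+(v-1)(\theta+i-1)-iv\le v^2U'-v(1-\theta)-(i-1).
\]
Summing over $i$, we find on the event $U'\le v^{-3}$ that
\[
1/x(t)\le e^{1/v}\big(U'+2e^{-v(1-\theta)}\big).
\]
Integration over this event gives $\E x(t)\ge e^{-1/v}[v(1-\theta)-\ln(2v^3)]$. Integrating over $\theta$, we conclude that
\[
Y(h_v)\ge\frac{v-1}{1+\varepsilon}\,e^{-1/v}\Big[\frac v2-\ln(2v^3)\Big]\sim\frac{v^2}{2}.
\]
Since $Y^*=(a+v)^2/4$, this and (i) prove (ii).
\end{proof}

\section{Analysis and Conclusions}

Table \ref{tab} shows how far the constant-effort yield $Y^*$ can be improved.

\begin{table}[h!]
\centering\small
\caption{Supremum of the ratio of the yield to $Y^*$ over each class, for $A>0$.}\label{tab}
\begin{tabular}{|l|l|c|}
\hline
Noise & Effort & Supremum\\ \hline
Model \eqref{model} with (C1) or (C2) & any schedule & $1$\\ \hline
Model \eqref{model} & any schedule & in $[1,4/e]$\\ \hline
Assumption (S), stationary start & schedule with mean effort $<A$ & $2$\\ \hline
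Model \eqref{model} & depends on the stock & $\infty$\\ \hline
\end{tabular}
\end{table}

\subsection*{(1) Schedules and Monitoring}

In the range \eqref{range}, the yield computed in \cite{DZ} is the exact limit for every plan fixed in advance. Moreover, for each mean effort below $A$, it is optimal to spread the effort evenly over time. Closed seasons and pulses bring no extra long-run catch. Any improvement requires information about the stock or the noise.

\subsection*{(2) The Timing of Interventions}

Poisson restocking and periodic restocking with the same jump size and frequency have the same $A$ and the same $Y^*$. Constant effort cannot tell them apart. Yet schedules gain at most the factor $4/e$ in the first case, and nearly the factor $2$ in the second when the jumps are large. The schedule in Theorem \ref{two} achieves this without knowing the phase of the restocking.

One case of the tempered stable model remains open. If \eqref{range} fails and $A<2\kappa$, we have only shown that the best scheduled yield lies between $Y^*$ and $(4/e)Y^*$. This case requires $\beta<1$ and $\lambda<0.172\,\sigma$. We know of no L\'evy noise for which a schedule beats $Y^*$.

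\begin{thebibliography}{99}\small

\bibitem{Clark} C.W. Clark, Mathematical Bioeconomics: The Optimal Management of Renewable Resources, 2nd ed., Wiley, New York, 1990.

\bibitem{BM} J.R. Beddington, R.M. May, Harvesting natural populations in a randomly fluctuating environment, Science 197 (1977) 463--465.

\bibitem{DZ} W. Deng, F. Zhang, Optimal harvesting of a stochastic logistic model driven by one-sided tempered stable process, arXiv:2605.15624 (2026).

\bibitem{HNUW} A. Hening, D.H. Nguyen, S.C. Ungureanu, T.K. Wong, Asymptotic harvesting of populations in random environments, J. Math. Biol. 78 (2019) 293--329.

\bibitem{AH} L.H.R. Alvarez E., A. Hening, Optimal sustainable harvesting of populations in random environments, Stochastic Process. Appl. 150 (2022) 678--698.

\bibitem{EMS} E. Ekstr\"om, D. Mata, H. Saarinen, Resource extraction from a stochastic population with harvesting quotas, arXiv:2608.17778 (2026).

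\bibitem{BB} N.M. Brites, C.A. Braumann, Fisheries management in random environments: comparison of harvesting policies for the logistic model, Fish. Res. 195 (2017) 238--246.

\bibitem{Wil} J.C. Willems, Dissipative dynamical systems. Part I: General theory, Arch. Rational Mech. Anal. 45 (1972) 321--351.

\bibitem{HS} T. Hatano, S. Sasa, Steady-state thermodynamics of Langevin systems, Phys. Rev. Lett. 86 (2001) 3463--3466.

\bibitem{BY} J. Bertoin, M. Yor, Exponential functionals of L\'evy processes, Probab. Surv. 2 (2005) 191--212.

\bibitem{CPY} P. Carmona, F. Petit, M. Yor, Beta-gamma random variables and intertwining relations between certain Markov processes, Rev. Mat. Iberoam. 14 (1998) 311--367.

\bibitem{PS} P. Patie, M. Savov, Bernstein-gamma functions and exponential functionals of L\'evy processes, Electron. J. Probab. 23 (2018), paper 75.

\bibitem{BLM} J. Bertoin, A. Lindner, R. Maller, On continuity properties of the law of integrals of L\'evy processes, in: S\'eminaire de Probabilit\'es XLI, Lecture Notes in Math. 1934, Springer, 2008, pp. 137--159.

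\bibitem{ABCPSV} L. Alili, C. Bartholm\'e, L. Chaumont, P. Patie, M. Savov, S. Vakeroudis, On Doney's striking factorization of the arc-sine law, in: A Lifetime of Excursions Through Random Walks and L\'evy Processes, Birkh\"auser, 2021.

\bibitem{EPW} J.D. Esary, F. Proschan, D.W. Walkup, Association of random variables, with applications, Ann. Math. Statist. 38 (1967) 1466--1474.

\end{thebibliography}
\end{document}
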